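# Runtime Analysis of MOEA/D on Plateaus: Solution Exchange Can Be Exponentially Harmful

Claude

*Autonomous unpublished manuscript*

## Abstract

The MOEA/D framework offers every offspring to a neighborhood of subproblems. The runtime analyses known to us either ignore this exchange or find it helpful. In this paper, we show that it can prevent the algorithm from crossing a plateau. We consider $n+1$ evenly spread Tchebycheff subproblems, a fixed ideal reference point, neighborhoods of size three, and replacement on ties. With standard bit mutation, the expected runtime on the benchmark Plateau-MOP depends on the order of the subproblems. It is $O(n^4)$ in descending order of the first weight, $e^{\Theta(\sqrt n)}$ under uniformly random choice, and $n^{(1/4+o(1))n}$ in ascending order. Without exchange it is $O(n^4)$. The ascending case contradicts the $O(n^3)$ bound quoted in the literature for this algorithm. The same effect separates the two standard somatic contiguous hypermutation operators. On a variant of the benchmark with $\ell$ bits, and in each of the three orders, one has expected runtime $O(\ell^3)$ and the other $2^{\Omega(\ell^{1/3}\log\ell)}$, only because the second can return an unchanged copy of its parent.

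## Introduction

The multi-objective evolutionary algorithm based on decomposition (MOEA/D) of Zhang and Li (2007) splits a multi-objective optimization problem (MOP) into scalar subproblems and keeps one solution for each. An offspring replaces the solution of every neighboring subproblem for which it is at least as good. This exchange is what distinguishes MOEA/D from independent single-objective runs.

Li et al. (2016) gave the first runtime analysis of MOEA/D, using standard bit mutation (SBM). One of their benchmarks is Plateau-MOP. Huang and Zhou (2020) quote from that work an $O(n^3)$ bound for MOEA/D on this problem, against $\Omega(n^{n/4})$ for GSEMO. They then prove an $O(n^2\log n)$ bound for a constant number of subproblems and either of two somatic contiguous hypermutation (CHM) operators, called CHM1 and CHM2. The two operators obtain the same bound on all five of their benchmarks. Huang et al. (2019) studied crossover in this framework, Doerr, Krejca, and Weeks (2024) studied power-law mutation without exchange, and Corus, Oliveto, and Yazdani (2025) designed faster CHM operators. Doerr et al. (2026) analyzed the exchange itself. On OneMinMax, it lowers the runtime from $\Theta(n^2\log n)$ to $\Theta(n^2)$, for every positive communication radius and for both cyclic and random choice of the subproblem.

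An upper bound that tracks only strict improvements may safely ignore the neighbors. Crossing a plateau, however, requires a long random walk (Jansen and Wegener 2001), and a neighbor can overwrite that walk with an equally good solution. We therefore ask whether the exchange is harmless on plateaus.

In this paper, we show that it is not. We use $n+1$ Tchebycheff subproblems with the ideal reference point and a constant odd neighborhood size $T$. Table 1 lists the results.

**Table 1:** Expected runtimes. The last three columns are for $T\ge3$. The lower bound marked † is proved for $T=3$. Sparse-Plateau-MOP has $\ell=n^3$ bits.

| Problem, operator | $T=1$ | Descending | Uniform | Ascending |
|---|---|---|---|---|
| Plateau-MOP, SBM | $O(n^4)$ | $O(n^4)$ | $e^{\Theta(\sqrt n)}$ † | $n^{(1/4+o(1))n}$ |
| Sparse-Plateau-MOP, CHM1 | $O(\ell^3)$ | $O(\ell^3)$ | $O(\ell^3)$ | $O(\ell^3)$ |
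| Sparse-Plateau-MOP, CHM2 | $O(\ell^3)$ | $\ge n^{(1/4-o(1))n}$ | $\ge n^{(1/4-o(1))n}$ | $\ge n^{(1/4-o(1))n}$ |

To our knowledge, these are the first proofs that the exchange can cause a super-polynomial slowdown, and that the order of the subproblems can do so. Huang and Zhou number their subproblems in ascending order. For their pseudo-code with this numbering and constant odd $T\ge3$, the quoted $O(n^3)$ bound is false, and the advantage of CHM over SBM on Plateau-MOP is exponential. We refer here to the statement as they give it, and make no claim about versions with other conventions.

The proofs trace the ancestry of a solution backward in time. This is the classical duality for the voter model (Holley and Liggett 1975). Plateaus were already known to be harder under dominance-based selection (Friedrich, Hebbinghaus, and Neumann 2010), but the mechanism here is different: copies carry solutions from the foot of the plateau through the whole population.

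## Preliminaries

### Mutation Operators

We write $[a..b]$ for the integers between $a$ and $b$, and $\ell$ for the length of the bit strings. SBM flips each bit independently with probability $1/\ell$. The CHM operators are those of Jansen and Zarges (2011), with flip probability one.

**Definition 1** (CHM1). *Draw two positions independently and uniformly, and flip all bits from the smaller to the larger one.*

**Definition 2** (CHM2). *Draw a position and a length $l\in[0..\ell]$ independently and uniformly, and flip the $l$ cyclically consecutive bits that start at this position.*

### Analyzed Algorithm

We maximize $(f_1,f_2)$, where both objectives have maximum $n$. Subproblem $i\in[0..n]$ has weight vector $(i/n,1-i/n)$. As in the analyses of Huang and Zhou (2020) and Doerr et al. (2026), the reference point is fixed to $(n,n)$. After scaling by $n$, subproblem $i$ minimizes

$$g_i(x)=\max\{\,i(n-f_1(x)),\ (n-i)(n-f_2(x))\,\}.$$

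The neighborhood $B_k$ consists of the $T=2\rho+1$ indices closest to $k$, including $k$ itself.

**Algorithm 1** (MOEA/D)

1. Draw $x_0,\dots,x_n$ independently and uniformly, and archive the non-dominated ones.
2. Repeat the following *step*:
   - Take the next subproblem $k$ and create $y:=\mathrm{mutate}(x_k)$.
   - For every $i\in B_k$ with $g_i(y)\le g_i(x_i)$, set $x_i:=y$.
   - Update the archive of non-dominated solutions with $y$.

The *ascending* order repeats $0,1,\dots,n$, and the *descending* order repeats $n,n-1,\dots,0$. Swapping the two objectives turns one into the other. The *uniform* order draws each $k$ independently and uniformly. A *generation* is a block of $n+1$ steps. The *runtime* is the number of evaluations until the archive covers the Pareto front. Throughout, $T$ is a constant and $n$ is a large multiple of four.

We say that $y$ is *offered* to the members of $B_k$, and that $k$ is a *sender* of $i$ if $i\in B_k$. The senders of $i$ are $[i-\rho..i+\rho]$ for $T\le i\le n-T$, and $[i-\rho..n]$ for $i>n-T$.

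## Analysis on Ridge Problems

In this section, we define the two problems and prove the lemmas they share. Let $b=3n/4$. Each problem has a *ridge* $R_0,\dots,R_n$ and a penalty $w$, and

$$(f_1,f_2)(x)=\begin{cases}(\min\{j,b\},\,n-j)&\text{if }x=R_j,\ j<n,\\ (n,0)&\text{if }x=R_n,\\ (-w(x),-w(x))&\text{otherwise.}\end{cases}$$

The Pareto set is $\{R_0,\dots,R_b,R_n\}$. The points $R_b,\dots,R_{n-1}$ form a plateau of $f_1$.

**Definition 3** (Plateau-MOP (Li et al. 2016)). *Here $\ell=n$, $R_j=1^j0^{n-j}$, and $w(x)=|x|_1$.*

**Definition 4** (Sparse-Plateau-MOP). *Here $\ell=n^3$, $R_j=(10)^j0^{\ell-2j}$, and $w(x)=(\ell+1)\beta(x)+|x|_1$, where $\beta(x)$ counts the maximal runs of 1-bits in the first $2n$ positions.*

We analyze SBM on the first problem and the CHM operators on the second. The *type* of $R_j$ is $j$, and off-ridge solutions have type $-\infty$. We write $j_i$ for the type of $x_i$.

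In all three cases, the probability $p_d$ of mutating $R_j$ into $R_{j+d}$ does not depend on $j$:

- For SBM, $p_d=(1-1/n)^n(n-1)^{-|d|}$.
- For CHM1, $p_{\pm1}=\ell^{-2}$, and all other $p_d$ vanish.
- For CHM2, $p_0=1/(\ell+1)$ and $p_{\pm1}=p_0/\ell$, and all other $p_d$ vanish.

Let $\bar p=\sum_{d\in\mathbb Z}p_d<1$. We give each step an independent *mark* $\xi$, which equals $d$ with probability $p_d$ and equals $*$ otherwise. A parent $R_j$ yields $R_{j+\xi}$ if this point exists, and an off-ridge solution otherwise.

Until $R_n$ is created, the algorithm behaves as if $R_n$ were never offered to any subproblem. Except in Lemma 2, we analyze this modified process, so all types in the population are below $n$.

Define the *cap* $c_i=b$ for $i<b$, and $c_i=\min\{n-1,\lfloor in/(4(n-i))\rfloor\}$ for $i\ge b$, with $c_n=n-1$. Subproblem $i\ge b$ is *settled* if $b\le j_i\le c_i$.

**Lemma 1.**

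*(a) The caps are nondecreasing, with $c_b=b$, $c_{i+1}-c_i=O(1)$, and $c_i=n-1$ for $i\ge4n/5$.*

*(b) After a solution of type $j\ge b$ has been offered to $i$, we always have $j_i\le\max\{j,c_i\}$. If $i\ge b$ and $j\le c_i$, then $i$ is settled.*

*(c) A settled subproblem $i$ accepts exactly the types in $[b..c_i]$, and so stays settled.*

*Proof.* Part (a) follows from the formula. For $j\in[b..n-1]$, we have $g_i(R_j)=\max\{in/4,(n-i)j\}$. This is constant on $[b..c_i]$ and strictly increasing from $c_i$ on. For $i\ge b$ the constant is $in/4$, whereas $g_i(R_j)\ge i(n-j)>in/4$ for $j<b$. Every off-ridge solution is worse than every ridge point. Since $g_i(x_i)$ never increases, (b) and (c) follow. □

Subproblem $i$ has *converged* if $g_i(x_i)\le g_i(R_{\min\{i,b\}})$. Then $x_i=R_i$ if $i\le b$. If $i\ge b$, then $i$ is settled unless it holds $R_n$.

**Lemma 2.** *For any order, starting population and integer $r\ge1$, all subproblems converge within $O(nr/p_1)$ generations with probability at least $1-(n+1)2^{-r}$.*

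*Proof.* We use only a subproblem's own offspring. In each generation it is chosen with probability at least $1/2$.

Off the ridge of Plateau-MOP, it improves by flipping a single 1-bit. On Sparse-Plateau-MOP, it first removes a run counted by $\beta$ at most $n$ times, each time with probability at least $p_1$. It then removes single 1-bits, with probability at least $|x|_1p_1$. In both cases it reaches the ridge in $O(n/p_1)$ expected generations.

On the ridge, $g_i$ takes at most $n+1$ values. Before convergence, the adjacent ridge point toward $R_{\min\{i,b\}}$ is strictly better. Hence the expected convergence time of each subproblem is $O(n/p_1)$ generations from any state. Apply Markov's inequality to $r$ consecutive periods and take a union bound. □

We next describe one backward step of an ancestry. Extend the schedule to negative times, and flag each step independently with probability $\gamma$. Given a step of subproblem $i$, let $K_i(\gamma)$ be the subproblem of the latest earlier flagged step made by a sender of $i$.

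**Lemma 3.** *Let $T\ge3$, $i\ge T$, and $K=K_i(\gamma)$.*

*(a) In the uniform order, $K$ is uniform on the senders of $i$. In the other orders, its total variation distance from this law is $O(\gamma)$.*

*(b) If $\gamma\ge1/4$ and $i\le n-T$, then $E[K-i]\le-1/(4T)$ in ascending order, and $E[K-i]\ge1/(4T)$ in descending order.*

*(c) There is a function $\chi:[0..n]\to[0,n]$ such that $\Delta=\chi(K)-\chi(i)$ is bounded by a constant and has the following properties. In ascending order with $\gamma\ge1/4$, we have $E[\Delta]\le-\Omega(1)$. In any order with $\gamma=o(1)$, we have $E[\Delta]\le O(\gamma)$ and $E[\Delta^2]=\Omega(1)$.*

*Proof.* The uniform case of (a) holds by symmetry. In ascending order, going backward in time, the senders appear cyclically as $i-1,\dots,i-\rho$, followed by the largest sender down to $i$. The $r$-th entry of this list equals $K$ with probability proportional to $q^{r-1}$, where $q=1-\gamma$. The descending order is analogous. This gives (a).

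For $i\le n-T$ and $d\in[1..\rho]$, the weights of $i-d$ and $i+d$ are $q^{d-1}$ and $q^{2\rho-d}$. The first is always the larger one, by at least $1/4$ when $d=1$, and all weights sum to at most $T$. This gives (b), the descending case being its mirror image.

For (c), let $\kappa=1/(8T)$. Put $\chi(i)=i$ for $i\le n-T$, and $\chi(n-T+u)=n-T+\kappa+\dots+\kappa^u$ for $u\in[1..T]$. There are fewer than $2T$ senders, so $\Pr[K=i-1]\ge1/(2T)$ in both settings. Thus $E[\Delta^2]=\Omega(1)$. For $i\le n-T$ we have $\Delta\le K-i$, and (a) or (b) applies. For $i=n-T+u$,

$$E[\Delta]\le-\frac{\kappa^u}{2T}+2\kappa^{u+1}=-\frac{\kappa^u}{4T}.\qquad\square$$

The following lemma gives our polynomial and stretched-exponential upper bounds.

**Lemma 4.** *Let $k_0\ge4n/5$, and let $k_0,k_1,\dots$ be the Markov chain that moves from $i$ to $K_i(\bar p)$. Let $\xi_1,\xi_2,\dots$ be independent with $\Pr[\xi_r=d]=p_d/\bar p$. For $s\ge n$, put*

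$$\omega=\Pr[k_1,\dots,k_s\ge4n/5]\cdot\Pr[\xi_1+\dots+\xi_s\ge n/4].$$

*If $\omega=e^{-o(s)}$, then the expected runtime is $O\big(ns/(\bar p\,\omega)+(n^2\log n)/p_1\big)$.*

*Proof.* By Lemma 2, all subproblems converge within $O((n^2\log n)/p_1)$ expected steps. It remains to create $R_n$.

Take a window of $Cs/\bar p$ generations after convergence, with $C$ a large constant, and flag the steps with integer marks. Start from a step $e_0$ of $k_0$ just after the window. (In the uniform order, start from the end of the window.) Let $e_r$ be the latest flagged step before $e_{r-1}$ made by a sender of $k_{r-1}$, and let $k_r$ be its subproblem. Then $(k_r)$ is the stated chain, and the marks $\xi_r$ of these steps are independent of it. Each backward step takes a number of generations dominated by one plus a geometric variable with parameter $\bar p/2$. So $e_s$ lies in the window with probability $1-e^{-\Omega(s)}$.

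Suppose that this holds together with both events in $\omega$. We claim that some step in the window has a parent of type $j$ and a mark $\xi$ with $j+\xi\ge n$. Assume otherwise. If the parent in $e_r$ has type $j$, then after this step $k_{r-1}$ has type at least $j+\xi_r$. Indeed, it accepts the offspring if $j+\xi_r\ge b$, and its type is at least $b$ in any case. It keeps this solution until $e_{r-1}$. The parent in $e_s$ has type at least $b$, so $k_0$ ends with type at least $b+n/4=n$, a contradiction.

In every step, $\Pr[j+\xi=n]\ge\frac12\Pr[j+\xi\ge n]$. Hence each window creates $R_n$ with probability $\Omega(\omega)$, whatever happened before it. □

We apply Lemma 4 with two standard facts.

**(F1)** If $sp_1/\bar p=\Theta(m^2)$ and $m\to\infty$, then $\xi_1+\dots+\xi_s\ge m$ with probability $\Omega(1)$. This follows from the Berry–Esseen theorem, since $\xi_r$ is symmetric and its second and third absolute moments are $\Theta(p_1/\bar p)$.

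**(F2)** Let a walk with increments uniform on $[-\rho..\rho]$ start within $n/40$ of $0.9n$. With probability $\Omega(1)$, it stays within $n/20$ of $0.9n$ for $n^2$ steps and ends within $n/40$ of $0.9n$. This follows from Donsker's theorem.

We turn to lower bounds. For the rest of this section, $T\ge3$ and the operator is SBM or CHM2. Fix a constant $\delta\in(0,1/25]$ and put

$$D=\lfloor\delta n\rfloor,\qquad a=\min\{i:c_i\ge b+3D\},\qquad J=c_{a+\rho-1}=b+3D+O(1).$$

Let $\tau$ be the first time at which all of $[a..n]$ are settled. We first show that the plateau is not crossed during the start-up phase.

**Lemma 5.** *In any order, the following hold with probability $1-e^{-\Omega(n)}$.*

*(i) No solution of type above $J$ appears up to time $\tau$.*

*(ii) After $\tau$, a step of a subproblem $i<a$ creates $R_n$ only if its mark is at least $n-J$.*

*Proof.* Call a solution *high* if its type is at least $b$. We exclude a bounded number of events of probability $e^{-\Omega(n)}$.

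*Typical behavior.* By Lemma 2, all subproblems have converged at a fixed polynomial time $t^*$. No mark before $t^*$ exceeds $D$. By the bounded differences inequality, all initial solutions satisfy $|x|_1\le0.6n$ on Plateau-MOP, or $\beta(x)\le0.6n$ on Sparse-Plateau-MOP. Selection preserves this for off-ridge solutions, while for a high solution the same quantity is at least $0.75n$. SBM flips $0.15n$ bits with probability $n^{-\Omega(n)}$, and CHM2 changes $\beta$ by at most two. So no initial solution is high, and no off-ridge parent ever has a high offspring.

*First offers.* A step is a *first offer* if it gives some subproblem its first high offer. There are at most $n+1$ such steps. If the parent has type $j\ge0$ and the offspring has type $j'$, the *excess* of the step is $\max\{0,j'-\max\{j,b\}\}$. Let $X$ be the total excess of all first offers.

We have $p_{m+d}\le(n-1)^{-d}p_m$ for $m,d\ge0$. Given the past, and given that a step is a first offer, its excess therefore equals $d\ge1$ with probability at most $(n-1)^{-d}$. Hence $E[2^X]\le(1+3/n)^{n+1}=O(1)$, and we may assume $X\le D$.

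Let $\tau_1\le t^*$ be the first time at which some subproblem is settled. Before $\tau_1$, a subproblem with type above $b$ is above its cap. By Lemma 1(b), its type is then at most that of its first high offer. Induction over the first offers shows that all types in the population are at most $b+X$ before $\tau_1$. So all solutions created up to $\tau_1$ have type at most $b+2D$.

*Types grow slowly.* Consider the next $G=\lceil8n/p_0\rceil$ generations. A *chain* is an increasing sequence of steps in this period in which the subproblem of each step is a sender of the next one. If a type above $b+3D$ is created, its ancestry contains a chain whose marks are integers with sum above $D$. For $z=n/4$ we have $\sum_dp_dz^d\le2p_0$. A given chain of length $s$ thus has this property with probability at most $(2p_0)^sz^{-D}$.

In the uniform order, the expected number of chains of length $s$ is at most $\binom{G(n+1)}s(T/(n+1))^{s-1}$. In a fixed order, a chain is determined by its subproblems and its sweeps, so there are at most $(n+1)T^{s-1}\binom{G+s}s$ chains. Moreover, in a fixed order $s=O(G)$. Indeed, within a sweep the chain advances in the direction of the sweep, and at each of at most $G$ changes of sweep it moves back by at most $T$.

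In all orders, the number of chains is thus at most $(n+1)\,O(G)^s/s!$ in expectation. Summing over $s$ gives a probability of at most $e^{O(p_0G)}(n+1)z^{-D}=n^{-\Omega(n)}$. So no type above $b+3D$ is created in this period.

*Settling spreads quickly.* By Lemma 1, a copy made by a settled subproblem $k<n$ settles $k+1$. While all types are at most $b+3D$, a copy made by a settled $k>a$ also settles $k-1$. Until time $\tau$, each generation of the period therefore settles a new subproblem with probability at least $p_0/2$. By a Chernoff bound, $\tau$ occurs before the period ends. This proves (i).

*The subproblems below $a$.* Their senders are all below $a+\rho$. The subproblems in $[a..a+\rho-1]$ have type at most $J$ at all times, by (i) and their caps. By Lemma 1(b) and induction over the first offers, all subproblems below $a$ always have type at most $J+X$. Since $J+2D<n$, they do not create $R_n$ before $t^*$. After $t^*$, their types are at most their caps, hence at most $J$. This proves (ii). □

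**Lemma 6.** *Let $1\le z\le\ell/4$ and $\eta=\sum_{d\ne0}p_dz^d/p_0$, so that $\eta=O(z/\ell)$. Suppose that $h:[a..n]\to[1,\infty)$ satisfies*

$$(1+\eta)\,E[h(K_i(p_0))]\le h(i)\qquad\text{for all }i\ge a+\rho.$$

*Then $R_n$ is created within $t$ steps with probability at most $e^{-\Omega(n)}+2t\,z^{J-n}\max h$.*

*Proof.* Condition on a history up to $\tau$ that satisfies Lemma 5(i). Let $i\ge a+\rho$, and consider a step of a sender $k$ of $i$. Both subproblems are settled.

If the mark is $0$, the new type $j_i'$ is at most $j_k$: either the copy is accepted, or $j_k>c_i\ge j_i$. If the mark is $d\ne0$, then $j_i'\le\max\{j_i,j_k+d\}$. Hence

$$E[z^{j_i'}\mid\text{past}]\le(1-p_0)z^{j_i}+p_0(1+\eta)z^{j_k}.\tag{1}$$

We show by induction that $E[z^{j_i-J}]\le h(i)$ whenever a subproblem $i\ge a$ is about to mutate. For $i<a+\rho$ this holds because $j_i\le J$.

In a fixed order, let $U(e)$ be this expectation at step $e$, and put $U(e)=1$ for steps up to $\tau$. Let $e_r$ be the $r$-th latest step before $e$ made by a sender of $i$. Iterating (1) gives

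$$U(e)\le(1+\eta)\sum_{r\ge1}p_0(1-p_0)^{r-1}U(e_r)\le(1+\eta)E[h(K_i(p_0))]\le h(i).$$

In the uniform order, the bound holds for all $i\ge a$ at time $\tau$. If it holds before a step and $i$ has $\nu$ senders, then (1) bounds the expectation after the step by

$$\Big(1-\frac{\nu p_0}{n+1}\Big)h(i)+\frac{\nu p_0}{n+1}(1+\eta)E[h(K_i(p_0))]\le h(i).$$

Since $p_{n-j}\le z^{j-n}$, a step of $i\ge a$ creates $R_n$ with probability at most $z^{J-n}h(i)$. A mark of at least $n-J$ has probability at most $z^{J-n}$. Lemma 5 and a union bound finish the proof. □

## Analysis on Plateau-MOP

In this section, the operator is SBM, so $p_0,\bar p\ge1/4$ and $p_1=\Theta(1/n)$. We begin with the polynomial cases. The third one is a simple remedy for the slowdown proved afterwards.

**Theorem 1.** *For Plateau-MOP, Algorithm 1 with SBM has expected runtime $O(n^4)$ in each of the following cases:*

*(a) $T=1$, in any of the three orders;*

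*(b) $T\ge3$ is an odd constant and the order is descending;*

*(c) $T$ is an odd constant, the order is any of the three, and a subproblem accepts the offspring of other subproblems only if it is strictly better.*

*Proof.* Apply Lemma 4 with $k_0=n$ and $s=n^3$. By (F1), the second factor of $\omega$ is $\Omega(1)$. In case (a), the chain stays at $n$. In case (c), the settled subproblem $n$ accepts only its own offspring, so the proof of Lemma 4 applies with $n$ as its only sender.

In case (b), the chain has bounded increments and a constant drift to the right on $[T..n-T]$, by Lemma 3(b). Thus $e^{-\sigma k_r}$ is a supermartingale there for a small constant $\sigma>0$. Each excursion from $[n-T+1..n]$ falls below $4n/5$ with probability $e^{-\Omega(n)}$, and there are at most $s$ excursions. So $\omega=\Omega(1)$ in all cases. □

In ascending order the drift is reversed. Every ancestry is then driven toward the subproblems with low caps.

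**Theorem 2.** *For Plateau-MOP, consider Algorithm 1 with SBM, ascending order, and an odd constant $T\ge3$. For every constant $\varepsilon>0$, the runtime is at least $n^{(1/4-\varepsilon)n}$ with probability $1-e^{-\Omega(n)}$. The expected runtime is $O(n^{n/4+1})$, and hence equals $n^{(1/4+o(1))n}$.*

*Proof.* Let $\delta=\min\{\varepsilon/4,1/25\}$ and $h=e^{\sigma\chi}$. For a small constant $\sigma>0$, Lemma 3(c) gives

$$E[e^{\sigma\Delta}]\le1+\sigma E[\Delta]+O(\sigma^2)\le1-\Omega(1).$$

Lemma 6 therefore applies with $z=\zeta n$ for a small constant $\zeta>0$. We have $z^{J-n}\max h=2^{O(n)}n^{-(1/4-3\delta)n}$, which proves the lower bound.

After convergence, subproblem $n$ has type at least $b$. It creates $R_n$ with probability at least $n^{-n/4}/e$ in each generation. Together with Lemma 2, this gives the upper bound. □

In the uniform order, the ancestry has no drift. Heuristically, it avoids the low caps for $t$ generations with probability $e^{-\Theta(t/n^2)}$, and crosses the plateau in that time with probability $e^{-\Theta(n^3/t)}$. These balance at $t=n^{5/2}$.

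Lemma 6 cannot prove this, because its error $\eta$ is at least of order $1/n$. The error reflects a real effect. Downward mutations of $R_b$ are rejected, so $R_b$ overwrites its neighbors slightly less often than other plateau points do. This is a form of selection for mutational robustness (van Nimwegen, Crutchfield, and Huynen 1999). We cancel it with a concave potential.

Let $T=3$ and $\delta=1/25$, so that $J=c_a\le7n/8$. Renumber the subproblems $a,\dots,n$ as $0,\dots,W$, where $W\le n/4$. For a small constant $\zeta>0$, put

$$\theta=\zeta/\sqrt n,\qquad\psi(j)=e^{\theta(j-J)},\qquad\Psi=\sum_{i=1}^W\psi(j_i).$$

**Lemma 7.** *Let $T=3$, let the order be uniform, and let $\zeta$ be small enough. There is a function $\Phi$ of $j_1,\dots,j_W$ with $0\le\Phi=O(n^2\Psi)$ such that, in every step after $\tau$,*

$$(n+1)\,E[\Phi'-\Phi\mid\text{past}]\le-\Omega(\Psi)+O(n^3),$$

*where $\Phi'$ is the value after the step.*

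*Proof.* We first construct the potential and then estimate its drift for each sender.

*The potential.* Let $\pi_i=1$ for $i\le W-2$, $\pi_{W-1}=2$, and $\pi_W=3$. For $v\in[0,1]^W$, put $Y_r=\sum_{i\ge r}\pi_iv_i$ and $\alpha_r=W-r+4$. Then $Y_r\le\alpha_r$. Define

$$Q(v)=\tfrac12Y_{W-1}+\sum_{r=1}^{W-2}\big(\alpha_rY_r-\tfrac25Y_r^2\big).$$

This function is concave, and $Q(0)=0$. Put $A_r=\alpha_r-\frac45Y_r\in[\alpha_r/5,\alpha_r]$ and $m_i=\pi_i\min\{i,W-2\}$. Differentiation gives

$$0\le\partial_iQ\le(W+4)m_i=O(n^2).\tag{2}$$

For $u>0$, let $\phi_u(j)=\psi(j)^3/(\psi(j)^3+u^3)$. With $I=\int_0^\infty(1+u^3)^{-1}du$, scaling and integration by parts give

$$\int_0^\infty\phi_u(j)\,du=I\psi(j),\qquad\int_0^\infty\phi_u(j)^2\,du=\tfrac23I\psi(j).\tag{3}$$

Let $v_i=\phi_u(j_i)$ for $i\in[0..W]$, and set $\Phi=\int_0^\infty Q(v_1,\dots,v_W)\,du$. By (2) and (3), $0\le\Phi=O(n^2\Psi)$.

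*The first-order effect of copies.* Only steps of subproblems $k\in[0..W]$ can change $\Phi$. Put $B_k'=B_k\cap[1..W]$ and

$$\Lambda_k=\sum_{i\in B_k'}\partial_iQ\,(v_k-v_i).$$

Recall that $B_W=\{W-2,W-1,W\}$. Summed over all $k$, the changes $v_k-v_i$ alter $Y_r$ by $v_{r-1}-v_r$ for $r\le W-2$. They alter $Y_{W-1}$ by $2v_{W-2}-v_{W-1}-v_W$. Also, $A_{r+1}-A_r=-1+\frac45v_r\le-\frac15$ for $r\le W-3$, and $A_{W-2}\ge\frac65$. Summation by parts yields

$$\sum_k\Lambda_k=\sum_{r=1}^{W-2}A_r(v_{r-1}-v_r)+v_{W-2}-\frac{v_{W-1}+v_W}2\le nv_0-\frac15\sum_{i=1}^Wv_i.\tag{4}$$

Now consider a step of $k$ with mark $d$. If $j_k+d<b$, nothing changes. Otherwise, by Lemma 1(c), every member of $B_k'$ ends with type at most $j_k+d$. Let $v^d$ be $v$ with all entries in $B_k'$ replaced by $\phi_u(j_k+d)$. Since $Q$ is nondecreasing, its expected change is at most

$$E_k=\sum_{d\ge b-j_k}p_d\big(Q(v^d)-Q(v)\big).$$

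*Case 1: $j_k>J$.* Let $\Gamma=\sum_{i\in B_k'}\partial_iQ=O(n^2)$. By concavity,

$$Q(v^d)-Q(v)\le\Lambda_k+\Gamma\big(\phi_u(j_k+d)-\phi_u(j_k)\big).$$

The marks $d<b-j_k$ have total probability $n^{-\Omega(n)}$. Extending the sum of the right-hand sides to all $d$ therefore costs at most $n^{-\Omega(n)}\sum_{i\ge1}v_i$. As a function of a real $j$, $\phi_u$ is increasing and logistic, with $|\phi_u''|\le9\theta^2\phi_u$. Pairing $d$ with $-d$ gives

$$E_k\le\bar p\Lambda_k+9\theta^2\Gamma\sum_{d\ge1}p_dd^2\phi_u(j_k+d)+n^{-\Omega(n)}\sum_{i\ge1}v_i.$$

Since $\sum_{d\ge1}p_dd^2e^{\theta d}=O(1/n)$, we obtain from (3)

$$\int E_k\,du\le\bar p\int\Lambda_k\,du+O(\zeta^2)\psi(j_k)+n^{-\Omega(n)}\Psi.$$

*Case 2: $j_k\le J$.* This case includes $k=0$. Let $\hat v$ be $v$ with the entries in $B_k'$ set to zero, and put

$$L=\sum_{i\in B_k'}\partial_iQ\,v_i,\qquad S=\sum_{i\in B_k'}m_iv_i^2.$$

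Expanding the quadratic and dropping its non-positive cross terms gives $Q(\hat v)-Q(v)\le-L-\frac25S$. By (2), $Q(v^d)\le Q(\hat v)+O(n^2)\phi_u(J+d)$.

The marks in $E_k$ include all $d\ge0$. Their total probability is thus at least $p_0$, and at least $\bar p-p_0/(n-2)$. Using $-L\le\Lambda_k$, we get

$$E_k\le\bar p\Lambda_k+p_0\Big(\frac L{n-2}-\frac25S\Big)+O(n^2)\sum_dp_d\phi_u(J+d).$$

By (2) and (3), the bracket integrates to at most

$$\Big(\frac{W+4}{n-2}-\frac4{15}\Big)\,I\sum_{i\in B_k'}m_i\psi(j_i).$$

This is non-positive for large $n$, because $W\le n/4$ and $1/4<4/15$. Hence $\int E_k\,du\le\bar p\int\Lambda_k\,du+O(n^2)$.

Finally, sum over $k$, and apply (4) and $j_0\le J$. The left-hand side of the claim is at most

$$\big(-\bar pI/5+O(\zeta^2)+n^{-\Omega(n)}\big)\Psi+O(n^3).$$

A small constant $\zeta$ completes the proof. □

By Lemmas 4, 5 and 7, we obtain the third regime.

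**Theorem 3.** *For Plateau-MOP, consider Algorithm 1 with SBM and the uniform order. For every odd constant $T\ge3$, the expected runtime is $e^{O(\sqrt n)}$. For $T=3$, the runtime is $e^{\Omega(\sqrt n)}$ with probability $1-e^{-\Omega(\sqrt n)}$.*

*Proof.* For the upper bound, apply Lemma 4 with $k_0=\lfloor0.9n\rfloor$ and $s=\lceil\sqrt n\rceil n^2$. Split the $s$ steps into blocks of length $n^2$. By Lemma 3(a) and (F2), the chain stays above $4n/5$ in all blocks with probability $e^{-O(\sqrt n)}$. By (F1), the marks in every block sum to at least $\sqrt n$ with probability $e^{-O(\sqrt n)}$. So $\omega=e^{-O(\sqrt n)}$.

For the lower bound, condition on a history that satisfies Lemma 5(i). Then $\Phi=O(n^3)$ at time $\tau$. Summing Lemma 7 over the next $t$ steps shows that the expectations of $\Psi$ add up to $O(n^4t)$.

Since $p_{n-j}\le e^{-\theta(n-j)}$, a step of one of the subproblems $0,\dots,W$ creates $R_n$ with probability at most $(1+\Psi)e^{-\theta(n-J)}$. The other subproblems are covered by Lemma 5(ii). The total probability is $O(n^4t)e^{-\zeta\sqrt n/8}+e^{-\Omega(n)}$. Take $t=\lceil e^{\zeta\sqrt n/16}\rceil$. □

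## Analysis on Sparse-Plateau-MOP

On Plateau-MOP, one contiguous flip connects any two ridge points, so the CHM operators never need to walk along the plateau. On Sparse-Plateau-MOP they do. Both then move along the ridge with probability $(1+o(1))\ell^{-2}$ in each direction. However, CHM2 copies its parent $\ell$ times as often as it makes such a move, whereas CHM1 never does.

**Theorem 4.** *For Sparse-Plateau-MOP with $\ell=n^3$ bits, consider Algorithm 1 in any of the three orders, with an odd constant $T$.*

*(a) With CHM1, the expected runtime is $O(\ell^3)$. The same holds for CHM2 if $T=1$, or if its length $l$ is drawn from $[1..\ell]$.*

*(b) With CHM2 and $T\ge3$, for every constant $\varepsilon>0$, the runtime is at least $n^{(1/4-\varepsilon)n}$ with probability $1-e^{-\Omega(n)}$. In particular, the expected runtime is $2^{\Omega(\ell^{1/3}\log\ell)}$.*

*Proof.* (a) For CHM1 we have $\bar p=2/\ell^2$. Apply Lemma 4 with $k_0=\lfloor0.9n\rfloor$ and $s=n^2$. If $T=1$, the chain does not move. Otherwise, by Lemma 3(a), it can be coupled with the walk in (F2) while it stays within $n/20$ of $0.9n$, with total failure probability $O(s\bar p)=o(1)$. Together with (F1), this gives $\omega=\Omega(1)$. The expected runtime is therefore $O(n^3\ell^2)=O(\ell^3)$.

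CHM2 with $l\ge1$ has the same mark probabilities as CHM1, and Lemma 2 holds for it unchanged. For CHM2 with $T=1$, take $s=n^2\ell$. Then $\omega=\Omega(1)$ by (F1), and $\bar p=\Theta(1/\ell)$ gives the same bound.

(b) Let $\delta=\min\{\varepsilon/4,1/25\}$ and $h=2-(1-\chi/n)^2\in[1,2]$. By Lemma 3(c) with $\gamma=p_0$,

$$E[h(K_i(p_0))]-h(i)=\frac{2(1-\chi(i)/n)E[\Delta]}n-\frac{E[\Delta^2]}{n^2}\le O\Big(\frac1{n\ell}\Big)-\Omega\Big(\frac1{n^2}\Big).$$

For $z=\zeta n$ we have $\eta=O(\zeta/n^2)$. So Lemma 6 applies when $\zeta$ is a small constant. Again $z^{J-n}\max h=2^{O(n)}n^{-(1/4-3\delta)n}$, and the claim follows. □

## Conclusions

This paper analyzes the solution exchange of MOEA/D on two plateau problems, with $n+1$ Tchebycheff subproblems and a fixed ideal reference point. On Plateau-MOP with SBM and three-element neighborhoods, the order of the subproblems alone decides between polynomial, stretched-exponential and exponential runtime. In particular, it matters which objective is listed first. On a sparse variant, the possibility of an empty mutation separates CHM2 from CHM1 super-polynomially. Requiring neighbors to accept only strict improvements restores polynomial time for SBM on Plateau-MOP.

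We have not proved matching lower bounds for the polynomial cases, or the lower bound of Theorem 3 for $T>3$. Even or growing neighborhood sizes and a dynamically updated reference point are also left open.
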